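# Detection and Classification with Compressive Measurements in Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In white Gaussian noise, Davenport, Wakin, and Baraniuk showed that detecting a known signal from $M$ random projections of its $N$ samples costs a factor $M/N$ in signal-to-noise ratio. We determine the exact asymptotic cost for i.i.d. noise that need only have finite entropy and a finite logarithmic moment. The optimal compressive detector performs like the optimal uncompressed detector facing the same noise plus independent Gaussian noise, whose variance solves a scalar minimization problem. This holds at all but countably many compression ratios, for all bounded-energy signals when the noise is symmetric, and for bounded-energy signals with bounded sample sum otherwise. The effective signal-to-noise ratio can exceed the Gaussian prediction by an arbitrarily large factor, can jump as $M/N$ varies, and remains positive in Cauchy noise. When $M/N\to0$, the Gaussian formula holds for every such noise of finite variance and every signal. We also find the exact limiting error for classifying signals whose energy is spread over many samples.

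## 1 Introduction

A receiver that records a few random projections of its input can often make a decision without recovering that input. The basic result of this kind is due to Davenport, Wakin, and Baraniuk [1, Theorem 3.1]; see also [2]. Suppose that a known signal $s\in\mathbb R^N$ may be present in white Gaussian noise of variance $\sigma^2$, and that we observe $M$ random orthogonal projections. At false alarm rate $\alpha$, the best detection rate is, with high probability,

$$P_D(\alpha)\approx Q\left(Q^{-1}(\alpha)-\sqrt{M/N}\,\|s\|_2/\sigma\right),\tag{1}$$

where $Q$ is the standard normal tail function.

Gaussianity is essential to the derivation of (1), since it makes the matched filter optimal. In impulsive or bounded noise, nonlinear detectors can do far better. A random projection mixes the noise samples, so it is unclear how much of this advantage survives. The likelihood of the measurements is now an integral over $N-M$ dimensions.

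This paper shows that the answer is nevertheless simple. When $M/N\to\kappa\in(0,1)$, *projecting has the same effect as adding white Gaussian noise* of variance

$$\tau(\kappa)=\arg\min_{\tau>0}\left\{h(\zeta+\sqrt\tau g)-\frac{1-\kappa}{2}\log\tau\right\}.\tag{2}$$

Here $\zeta$ is one noise sample, $g$ is standard normal, and $h$ is differential entropy. For Gaussian $\zeta$ we get $\sigma^2+\tau=\sigma^2/\kappa$, which is (1).

The parameter (2) is familiar from the replica formula for random linear estimation [3–6]. That formula gives an entropy up to an error $o(N)$, whereas a detection problem involves at most one bit. We bridge this gap by expressing the performance of the detector through the characteristic function of an exchangeable random vector.

Section 2 collects background on entropy and proves a conditional central limit theorem for the measurements. Section 3 treats detection and Section 4 treats classification. Section 5 discusses earlier work, and Section 6 states what remains open.

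## 2 Entropy and Random Projections

A *random orthoprojector* $\Phi$ consists of $M$ rows of a uniformly distributed $N\times N$ orthogonal matrix. The noise $n\in\mathbb R^N$ is independent of $\Phi$. Its entries are independent copies of a variable $\zeta$ with a fixed density $p$, and we assume throughout that

$$\mathbb E\log(1+|\zeta|)<\infty,\qquad h(\zeta)>-\infty.\tag{3}$$

This includes uniform, Laplace, Gaussian mixture, and stable noise. The letter $g$ denotes an independent standard Gaussian vector of the appropriate dimension. Logarithms are natural.

Let $J(f)=\int\|\nabla f\|_2^2/f$ denote Fisher information. If $X$ has finite entropy and a finite logarithmic moment, then $t\mapsto h(X+\sqrt t g)$ is finite, nondecreasing, concave, and continuous on $[0,\infty)$. Its derivative for $t>0$ is $\frac12J(X+\sqrt t g)$. This is de Bruijn's identity, or equivalently the identity of [8], which reduces to the finite-variance case by conditioning on a noisier observation. Continuity at zero follows from lower semicontinuity of relative entropy with respect to a product Cauchy law.

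Write $p_t$, $h_t$, and $J_t$ for the density, entropy, and Fisher information of $\zeta+\sqrt t g$. By (3) and subadditivity, every orthogonal projection of $n$ has finite entropy. For fixed $\Phi$, data processing gives

$$0\le h(\Phi(n+\sqrt t g))-h(\Phi n)=I\big(g;\Phi(n+\sqrt t g)\big)\le N(h_t-h_0).\tag{4}$$

For $0<\kappa<1$ and $t\ge0$, define

$$U_t(\kappa,\tau)=h_{t+\tau}-\frac{1-\kappa}{2}\log(2\pi e\tau),$$

$$F(\kappa,t)=\min_{\tau>0}U_t(\kappa,\tau)+\frac\kappa2\log\kappa+\frac{1-\kappa}2\log(1-\kappa).$$

Since $h_{t+\tau}\ge\max\{h_0,\frac12\log(2\pi e\tau)\}$, minimizers exist and stay in a compact subset of $(0,\infty)$, locally uniformly in $(\kappa,t)$. Every minimizer satisfies

$$\tau J_{t+\tau}=1-\kappa.\tag{5}$$

We call $\kappa$ *regular* if the minimizer at $t=0$ is unique, so that (2) is well defined. Distinct minimizers give distinct supergradients of the concave function $\kappa\mapsto\min_\tau U_0(\kappa,\tau)$. Hence all but countably many $\kappa$ are regular.

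We rely on two published results. The first was predicted in [3] and proved in this generality in [5, 6], following [4]. It is usually written in terms of the variable $\kappa\tau-\Delta$.

**Lemma 2.1 [Replica formula]** *Suppose that $\zeta$ is bounded. Let $G$ be an $M\times N$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries, let $M/N\to\kappa$, and fix $\Delta>0$. Then*

$$\frac1NI(n;Gn+\sqrt\Delta g\mid G)\to\min_{\tau\ge\Delta/\kappa}\left\{I(\zeta;\zeta+\sqrt\tau g)+\frac\kappa2\left(\log\frac{\kappa\tau}\Delta-1+\frac\Delta{\kappa\tau}\right)\right\}.$$

For a density $f$ on $\mathbb R^k$, let $d_v(f)$ be its $L^1$ distance from the family $\{\mathcal N(\mu,vI_k):\mu\in\mathbb R^k\}$.

**Lemma 2.2 [Stability of the logarithmic Sobolev inequality, [7]]** *There is a constant $c>0$ such that, for every $v>0$ and every density $f$ on $\mathbb R^k$ with finite entropy and Fisher information,*

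$$\frac v2J(f)+h(f)-\frac k2\log(2\pi e^2v)\ge c\,d_v(f)^2.$$

In [7], the right side is a constant times the squared $L^2$ distance from $\sqrt f$ to the multiples of square roots of these Gaussian densities. That distance is at least $d_v(f)/2$. Scaling gives every $v$, and a smooth cutoff removes any moment assumption on $f$.

We first extend Lemma 2.1 to exact measurements and heavy tails. Put

$$F_{N,M}(t)=h\big(\Phi(n+\sqrt t g)\mid\Phi\big).$$

**Lemma 2.3** *If $M/N\to\kappa\in(0,1)$, then $F_{N,M}(t)/N\to F(\kappa,t)$ for every $t\ge0$.*

**Proof:** Since $p_t$ also satisfies (3), we may take $t=0$. Suppose first that $\zeta$ is bounded. Write $G=\Sigma^{1/2}\Phi$, where $\Sigma=GG^T$. Given $G$,

$$h(Gn+\sqrt\Delta g)=\tfrac12\log\det\Sigma+h(\Phi n+\sqrt\Delta\,\Sigma^{-1/2}g).$$

By (4), the last entropy exceeds $h(\Phi n)$ by an amount between $0$ and $N(h_u-h_0)$, where $u=\Delta\|\Sigma^{-1}\|$. Since $\kappa<1$, we have $\mathbb E\|\Sigma^{-1}\|\le C_\kappa$ for large $N$ [9, Proposition 10.4]. By concavity, the average excess is at most $N(h_{C_\kappa\Delta}-h_0)$.

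Lemma 2.1 gives

$$\frac1Nh(Gn+\sqrt\Delta g\mid G)\to\min_{\tau\ge\Delta/\kappa}\left\{U_0(\kappa,\tau)+\frac\Delta{2\tau}\right\}+\frac\kappa2\log\kappa-\frac\kappa2.$$

The determinant of $\Sigma$ is distributed as a product of independent variables $\chi^2_{N-j}/N$, $0\le j<M$. Therefore

$$\frac1{2N}\mathbb E\log\det\Sigma\to-\frac{1-\kappa}2\log(1-\kappa)-\frac\kappa2.$$

Subtracting and letting $\Delta\to0$ proves the bounded case.

In general, let $q=\lfloor\zeta\rfloor\mathbf 1\{|\lfloor\zeta\rfloor|>T\}$, so that $\zeta-q$ is bounded. By (3), $\lfloor\zeta\rfloor$ has finite Shannon entropy, and hence $H(q)\to0$ as $T\to\infty$. Conditioning on $q$ lowers any differential entropy by at most $H(q)$, and given $q$ the variables $\zeta$ and $\zeta-q$ differ by a constant. Thus replacing $\zeta$ by $\zeta-q$ changes each $h_\tau$, $\tau\ge0$, by at most $H(q)$. For the same reason it changes $F_{N,M}(0)$ by at most $NH(q)$. Letting $T\to\infty$ completes the proof. □

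The derivatives of $F$ turn out to give equality in the logarithmic Sobolev inequality. This forces a few measurements to be nearly Gaussian even when all the others are known.

**Lemma 2.4** *Let $M/N\to\kappa$, where $\kappa$ is regular, and put $v=\kappa\tau(\kappa)/(1-\kappa)$. Fix $k$ and split $\Phi n=(y',y'')$ with $y''\in\mathbb R^k$. Then the conditional density of $y''$ given $(y',\Phi)$ satisfies*

$$\mathbb E\,d_v\big(f(\,\cdot\mid y',\Phi)\big)\to0.$$

**Proof:** Split $\Phi(n+\sqrt t g)=(y_t',y_t'')$ in the same way, and let $f_t$ be the conditional density of $y_t''$ given $(y_t',\Phi)$. The chain rule gives

$$a_N(t):=\mathbb E\,h(f_t)=F_{N,M}(t)-F_{N,M-k}(t).$$

For $t>0$, de Bruijn's identity and exchangeability of the rows give

$$j_N(t):=\mathbb E\,J(f_t)=\frac{2k}MF_{N,M}'(t).$$

The function $F_{N,M}(t)$ is concave in $t$. It is also concave in $M$, because the rows are exchangeable and conditioning reduces entropy. Comparing derivatives with secants and using Lemma 2.3, we see that every limit point of $a_N(t)/k$ is a supergradient of $F$ in $\kappa$. Likewise, for $t>0$, every limit point of $F'_{N,M}(t)/N$ is a supergradient of $F$ in $t$.

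By the envelope theorem and (5), these supergradients lie in the convex hulls of the numbers

$$\frac12\log\frac{2\pi e\kappa\tau'}{1-\kappa}\qquad\text{and}\qquad\frac{1-\kappa}{2\tau'},$$

respectively, where $\tau'$ ranges over the minimizers of $U_t(\kappa,\cdot)$. By compactness and regularity, all these minimizers tend to $\tau(\kappa)$ as $t\to0$. Consequently

$$a_N(t)=\frac k2\log(2\pi ev)+o(1),\qquad j_N(t)=\frac kv+o(1),\qquad a_N(t)-a_N(0)=o(1),$$

where first $N\to\infty$ and then $t\to0$. Averaging Lemma 2.2 yields $\mathbb E\,d_v(f_t)^2=o(1)$.

It remains to remove the added noise. The conditional density of $y_t''$ given $(y',g,\Phi)$ is a translate of $f(\,\cdot\mid y',\Phi)$. Its average relative entropy with respect to $f_t$ is

$$I\big(y_t'';(y',g)\mid y_t',\Phi\big)=a_N(t)-a_N(0)=o(1).$$

Since $d_v$ is translation invariant and $1$-Lipschitz in $L^1$, Pinsker's inequality completes the proof. □

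## 3 Compressed Detection

### 3.1 The Uncompressed Detector

For a test between densities $f_0$ and $f_1$, let $P_D(\alpha)$ be the largest detection rate at false alarm rate at most $\alpha$. This function is the receiver operating characteristic (ROC). Our benchmark is the uncompressed problem

$$\mathcal H_0:x=n+\sqrt\tau g,\qquad\mathcal H_1:x=s+n+\sqrt\tau g.\tag{6}$$

Its Neyman-Pearson detector thresholds $\sum_i\log\big(p_\tau(x_i-s_i)/p_\tau(x_i)\big)$, a sum of independent terms. We denote its ROC by $P_D^\tau(\alpha)$.

We compare ROCs through the Hellinger transform [10], evaluated on a vertical line:

$$A_b(f_0,f_1)=\int f_1^{1/2+ib}f_0^{1/2-ib},\qquad b\in\mathbb R.$$

The integrand is zero where either density vanishes. We have $|A_b|\le1$. The transform is multiplicative over independent observations and invariant under invertible affine maps of the data. Since $x\mapsto x^{1+2ib}$ is Lipschitz on $[0,\infty)$, Cauchy-Schwarz gives

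$$|A_b(f_0,f_1)-A_b(\tilde f_0,\tilde f_1)|\le\sqrt{1+4b^2}\left(\|f_0-\tilde f_0\|_1^{1/2}+\|f_1-\tilde f_1\|_1^{1/2}\right).\tag{7}$$

For two Gaussians with identity covariance and means at distance $d$,

$$A_b=\exp\left(-\left(\tfrac14+b^2\right)d^2/2\right),\qquad P_D(\alpha)=Q(Q^{-1}(\alpha)-d).\tag{8}$$

**Lemma 3.1** *For any two detection problems and any $0<\alpha\le1$,*

$$|P_D(\alpha)-\widetilde P_D(\alpha)|\le\frac1{\sqrt\alpha}\int_{\mathbb R}|A_b-\widetilde A_b|\,\frac{2\,db}{\pi(1+4b^2)}.$$

**Proof:** The Neyman-Pearson lemma gives

$$1-P_D(\alpha)=\sup_{0\le\eta\le1/\alpha}\left\{\int\min(f_1,\eta f_0)-\eta\alpha\right\},$$

since larger $\eta$ make the expression negative. For $\eta>0$,

$$\min(f_1,\eta f_0)=\sqrt{\eta f_0f_1}\,\exp\left(-\tfrac12\left|\log\frac{f_1}{\eta f_0}\right|\right).$$

The function $e^{-|x|/2}$ is the Fourier transform of $2/(\pi(1+4b^2))$. Hence

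$$\int\min(f_1,\eta f_0)=\int_{\mathbb R}\eta^{1/2-ib}A_b\,\frac{2\,db}{\pi(1+4b^2)},$$

and the result follows. □

### 3.2 The Compressive Detector

We now consider

$$\widetilde{\mathcal H}_0:y=\Phi n,\qquad\widetilde{\mathcal H}_1:y=\Phi(s+n),$$

where the detector knows $\Phi$, $s$, and $p$. Denote its ROC by $P_D^\Phi(\alpha)$.

Let $\mathcal S_N(R)$ be the set of signals $s\in\mathbb R^N$ with $\|s\|_2\le R$. If $p$ is not even, we also require $|\sum_is_i|\le R$, which holds in particular for signals with no DC component.

**Theorem 3.1** *Assume (3). Let $\Phi$ be an $M\times N$ random orthoprojector, let $M/N$ tend to a regular $\kappa\in(0,1)$, and put $\tau=\tau(\kappa)$. Fix $R>0$ and $\epsilon,\delta,\alpha_0\in(0,1)$. For all sufficiently large $N$ and each $s\in\mathcal S_N(R)$, with probability at least $1-\delta$,*

$$P_D^\tau(\alpha)-\epsilon\le P_D^\Phi(\alpha)\le P_D^\tau(\alpha)+\epsilon\qquad\text{for all }\alpha\in[\alpha_0,1].\tag{9}$$

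**Proof:** Let $f$ be the density of $\Phi n$ given $\Phi$. Fix $b$, and define

$$\Lambda_\Phi(s)=A_b\big(f,f(\cdot-\Phi s)\big),\qquad\lambda(x)=A_b\big(p_\tau,p_\tau(\cdot-x)\big).$$

The transform of problem (6) is $\prod_i\lambda(s_i)$. By Lemma 3.1, dominated convergence in $b$, and Markov's inequality, it suffices to prove

$$\sup_{s\in\mathcal S_N(R)}\mathbb E\Big|\Lambda_\Phi(s)-\prod_i\lambda(s_i)\Big|^2\to0.\tag{10}$$

*Step 1: The transform is a characteristic function.* The function $\psi=f^{1/2+ib}$ has unit $L^2$ norm, and

$$\Lambda_\Phi(s)=\int\psi(y-\Phi s)\overline{\psi(y)}\,dy.$$

Given $\Phi$, draw $\xi$ with density $|\widehat\psi|^2$, using the unitary Fourier transform, and put $\omega=-\Phi^T\xi$. Plancherel's theorem gives

$$\Lambda_\Phi(s)=\mathbb E\big[e^{i\langle\omega,s\rangle}\mid\Phi\big].\tag{11}$$

In the same way, $\lambda$ is the characteristic function of a real variable $\omega_*$. Applying Plancherel's theorem to $p_\tau^{1/2+ib}$ and its derivative, and using $\int p_\tau'=0$, we get

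$$\mathbb E\,\omega_*=0,\qquad\mathbb E\,\omega_*^2=\left(\tfrac14+b^2\right)J_\tau.\tag{12}$$

Let $\omega'$ be a conditionally independent copy of $\omega$ given $\Phi$. For a permutation matrix $\Pi$, we have $\Lambda_{\Phi\Pi}(s)=\Lambda_\Phi(\Pi s)$, and $\Phi\Pi$ has the same law as $\Phi$. Thus $(\Pi\omega,\Pi\omega')$ has the same law as $(\omega,\omega')$. If $p$ is even, this also holds for signed permutations, and $\omega_*$ is symmetric.

*Step 2: Signals on two samples.* We claim that, for fixed $x\in\mathbb R^2$,

$$\Lambda_\Phi(x_1,x_2,0,\ldots,0)\to\lambda(x_1)\lambda(x_2)\quad\text{in probability}.\tag{13}$$

The transform depends only on the row space of $\Phi$. We may therefore use a Gaussian matrix $[G_1\ G_2]$, where $G_1$ has two columns. Multiplying by $(G_2G_2^T)^{-1/2}$ turns it into $[B\ \Phi_2]$, where $\Phi_2$ is an $M\times(N-2)$ random orthoprojector independent of $B$.

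For each unit $a\in\mathbb R^2$, Hotelling's identity says that $\|Ba\|_2^2$ is distributed as a ratio $\chi^2_M/\chi^2_{N-M-1}$ of independent variables. Hence

$$C:=(B^TB)^{1/2}\to\sqrt{\kappa/(1-\kappa)}\,I_2\quad\text{in probability}.$$

Choose an orthogonal matrix $O$, depending only on $B$, such that $OB$ has $C$ as its last two rows and zeros elsewhere. Then $O\Phi_2$ is still a random orthoprojector independent of $B$. Write $(y',y'')=O\Phi_2(n_3,\ldots,n_N)^T$.

Under the null hypothesis we observe $y'$ and $y''+C(n_1,n_2)^T$. Under the alternative, the second part is shifted by $Cx$. Since $y'$ has the same law in both cases, the transform is the average of the conditional transforms given $y'$.

Convolution contracts $L^1$ distances. By Lemma 2.4 and (7), we may therefore replace the conditional law of $y''$ by a Gaussian with covariance $vI_2$, at a cost tending to zero in probability. Subtract its mean and multiply by $C^{-1}$. We now have to detect $x$ in the noise $(n_1,n_2)^T+\mathcal N(0,vC^{-2})$. Since $vC^{-2}\to\tau I_2$, a second use of (7) proves (13).

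*Step 3: Signals in a random direction.* Let $u\sim\mathcal N(0,I_N/N)$ be independent of everything else. Then $\Phi u$ is independent of $\Phi$, and $\|\Phi u\|_2^2\to\kappa$ in probability. Rotate the measurements so that $\Phi u$ lies along the last coordinate axis. The rotated matrix is again a random orthoprojector. For fixed $a\in\mathbb R$, Lemma 2.4 with $k=1$, together with (7) and (8), gives

$$\mathbb E\,\Lambda_\Phi(au)\to\exp\left(-\left(\tfrac14+b^2\right)\frac{a^2\kappa}{2v}\right).$$

By (11), the left side equals $\mathbb E\exp(-a^2\|\omega\|_2^2/(2N))$. By (5), $\kappa/v=(1-\kappa)/\tau=J_\tau$. The continuity theorem for Laplace transforms and (12) now give

$$\|\omega\|_2^2/N\to\mathbb E\,\omega_*^2\quad\text{in probability}.\tag{14}$$

*Step 4: All signals.* By (11) and (13), the vector $(\omega_1,\omega_2,\omega_1',\omega_2')$ converges in law to four independent copies of $\omega_*$. For bounded continuous $\varphi$, exchangeability and a computation of the first two moments show that

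$$\frac1N\sum_i\varphi(\omega_i,\omega_i')\to\mathbb E\,\varphi(\omega_*,\omega_*')\quad\text{in probability},$$

where $\omega_*'$ is an independent copy of $\omega_*$. So the empirical law of the pairs converges weakly in probability. By (14) its second moment converges as well. It therefore converges in probability in the quadratic Wasserstein distance.

Let $X$ be either $\omega$ or $\omega-\omega'$. Let $X^*$ have $N$ i.i.d. entries distributed as $\omega_*$ or $\omega_*-\omega_*'$, respectively. The empirical laws of $X$ and $X^*$ have the same Wasserstein limit. We can thus reorder $X^*$ into a vector $\widetilde X$ such that $Z=X-\widetilde X$ satisfies $\|Z\|_2^2/N\to0$ in probability.

Let $\Pi$ be an independent uniform permutation. Then $\Pi X$ has the law of $X$, and $\Pi\widetilde X$ has the law of $X^*$. Moreover,

$$\mathbb E\big[\langle\Pi Z,s\rangle^2\mid Z\big]\le\frac{\|Z\|_2^2}{N-1}\left(\|s\|_2^2+\Big(\sum_is_i\Big)^2\right).$$

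If $p$ is even, take $\Pi$ to be a uniform signed permutation instead. The two laws are again preserved, and the conditional expectation equals $\|Z\|_2^2\|s\|_2^2/N$. In either case,

$$\sup_{s\in\mathcal S_N(R)}\left|\mathbb Ee^{i\langle X,s\rangle}-\mathbb Ee^{i\langle X^*,s\rangle}\right|\le\mathbb E\min\left\{2,\frac{\sqrt2R\|Z\|_2}{\sqrt{N-1}}\right\}\to0.$$

The two choices of $X$ give, uniformly in $s$,

$$\mathbb E\,\Lambda_\Phi(s)=\prod_i\lambda(s_i)+o(1),\qquad\mathbb E|\Lambda_\Phi(s)|^2=\prod_i|\lambda(s_i)|^2+o(1).$$

Expanding the square in (10) completes the proof. □

When no single sample carries a fixed amount of energy, the ROC has the same form as (1).

**Corollary 3.1** *In the setting of Theorem 3.1, let $s\in\mathcal S_N(R)$ vary with $N$ so that $\|s\|_\infty\to0$. For each $\alpha\in(0,1)$,*

$$P_D^\Phi(\alpha)-Q\left(Q^{-1}(\alpha)-\sqrt{\frac{1-\kappa}{\tau(\kappa)}}\,\|s\|_2\right)\to0\quad\text{in probability}.\tag{15}$$

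**Proof:** By (12), $\log\lambda(x)=-(\frac14+b^2)J_\tau x^2/2+o(x^2)$ as $x\to0$. Hence (10) gives

$$\Lambda_\Phi(s)-\exp\left(-\left(\tfrac14+b^2\right)J_\tau\|s\|_2^2/2\right)\to0\quad\text{in }L^2.\tag{16}$$

Now apply (5), (8), and Lemma 3.1. □

Thus the effective signal-to-noise ratio is $J_\tau\|s\|_2^2$, in place of $\kappa\|s\|_2^2/\sigma^2$. If the noise has variance $\sigma^2$, the Cramér-Rao inequality $(\sigma^2+\tau)J_\tau\ge1$ and (5) give

$$J_\tau\ge\kappa/\sigma^2.$$

Equality forces $p_\tau$, and hence $p$, to be Gaussian. For these signals, (1) therefore strictly underestimates the optimal performance in every non-Gaussian noise of finite variance.

The gain can be arbitrarily large. Let $\zeta$ be a random sign plus Gaussian noise of small variance $\theta$. Then

$$\frac\kappa2\log(2\pi e\tau)\le U_0(\kappa,\tau)\le U_0(\kappa,\theta)\le\frac32\log2+\frac\kappa2\log(2\pi e\theta)$$

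for every minimizer $\tau$. So $\tau\le8^{1/\kappa}\theta$, and $J_\tau=(1-\kappa)/\tau\to\infty$ as $\theta\to0$, while $\sigma^2\to1$.

The same example has a phase transition. As $\theta\to0$, the quantity $tJ_t$ tends to $1$ at $t=\sqrt\theta$ but stays bounded away from $1$ at $t=1$. For small $\theta$ it is therefore not increasing. If every $\kappa$ were regular, $\tau(\kappa)$ would decrease continuously from $\infty$ to $0$, and (5) would force $tJ_t$ to increase. Hence the effective signal-to-noise ratio jumps at some $\kappa$.

Finally, $J_\tau$ is positive even when the variance is infinite. Cauchy noise spreads its impulses over all the measurements, yet the optimal detector retains a signal-to-noise ratio that does not vanish as $N$ grows.

### 3.3 Detection with Few Measurements

When $M/N\to0$ and the variance is finite, the gain disappears. In this regime we need no condition on the signal and no symmetry.

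**Theorem 3.2** *Assume (3), let $\zeta$ have finite variance $\sigma^2$, and let $M/N\to0$. For each $\alpha\in(0,1)$,*

$$\sup_{s\in\mathbb R^N}\mathbb E\left|P_D^\Phi(\alpha)-Q\left(Q^{-1}(\alpha)-\|\Phi s\|_2/\sigma\right)\right|\to0.\tag{17}$$

**Proof:** We may assume that $\mathbb E\zeta=0$, $\sigma=1$, and $s\ne0$. We first show that

$$\liminf_{\kappa\to0}F(\kappa,0)/\kappa\ge\tfrac12\log(2\pi e).\tag{18}$$

Let $m(t)=t-t^2J_t$ be the minimum mean squared error in estimating $\zeta$ from $\zeta+\sqrt t g$. It is positive and nondecreasing, and tends to $1$ as $t\to\infty$. By (5), a minimizer $\tau$ satisfies $\kappa\tau=m(\tau)$.

For $\kappa\le1/2$, the inequality $U_0(\kappa,\tau)\le h_1$ bounds $\tau$ away from zero. It follows that $\tau=m(\tau)/\kappa\to\infty$ and $\kappa\tau\to1$ as $\kappa\to0$. De Bruijn's identity gives

$$h_\tau-\tfrac12\log(2\pi e\tau)=\int_\tau^\infty\frac{m(t)}{2t^2}\,dt\ge\frac\kappa2.$$

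Since $(1-\kappa)\log(1-\kappa)\ge-\kappa$, we obtain $F(\kappa,0)\ge\frac\kappa2\log(2\pi e\kappa\tau)$. This proves (18).

Put $u=s/\|s\|_2$ and $\beta=\|\Phi u\|_2^2$. By invariance under rotations fixing $u$, the row space of $\Phi$ has an orthonormal basis

$$\xi_1,\ldots,\xi_{M-1},\qquad w=\sqrt\beta\,u+\sqrt{1-\beta}\,\xi_M,$$

where $\xi_1,\ldots,\xi_{N-1}$ is a uniform orthonormal basis of $u^\perp$. The signal shifts only the coordinate along $w$, by $\|\Phi s\|_2$.

Let $V_j$ be the span of $u,\xi_1,\ldots,\xi_j$, let $P_{V_j}$ be the projection onto it, and define

$$D_j=\frac j2\log(2\pi e)+\frac12\log(2\pi e)-\mathbb E\,h(P_{V_j}n)\ge0.$$

Exchangeability of the $\xi_i$ makes $D_j$ convex in $j$. Fix $\kappa\in(0,1)$ and take $j=\lfloor\kappa N\rfloor$. The space $V_j$ is distributed as the sum of $\mathbb Ru$ and a uniform $j$-dimensional subspace. After noise of variance $t>0$ is added, the one extra coordinate has conditional entropy at least $\frac12\log(2\pi et)$. So (4) gives

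$$\mathbb E\,h(P_{V_j}n)\ge F_{N,j}(0)+\tfrac12\log(2\pi et)-N(h_t-h_0).$$

By convexity, $D_M-D_{M-1}\le D_j/(j-M+1)$ for large $N$. Letting $N\to\infty$ and then $t\to0$, we obtain

$$\limsup_{N\to\infty}\,\sup_u\,(D_M-D_{M-1})\le\tfrac12\log(2\pi e)-F(\kappa,0)/\kappa.$$

By (18), the left side is at most zero.

For a fixed basis, let $K$ be the relative entropy between the law of the measured noise and the law obtained by replacing $\langle w,n\rangle$ with an independent standard normal. Since $\langle w,n\rangle$ has unit second moment,

$$K=\tfrac12\log(2\pi e)-h\big(\langle w,n\rangle\mid\langle\xi_i,n\rangle,\ i<M\big).$$

Conditioning also on $\langle u,n\rangle$ gives

$$\mathbb EK\le D_M-D_{M-1}+\frac12\mathbb E\log\frac1{1-\beta}\le D_M-D_{M-1}+\frac M{2(N-M-2)},$$

where we used $\mathbb E[\beta/(1-\beta)]=M/(N-M-2)$. Thus $\mathbb EK\to0$ uniformly in $s$. After the replacement, the ROC is exactly $Q(Q^{-1}(\alpha)-\|\Phi s\|_2)$. Pinsker's inequality, (7), and Lemma 3.1 prove (17). □

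Combining (17) with the concentration of $\|\Phi s\|_2$ shows that both bounds of [1, Theorem 3.1] hold for all these noise distributions when $M=o(N)$, up to an additive error tending to zero in probability.

## 4 Compressed Classification

Suppose now that $y=\Phi(s_j+n)$, where $j$ is uniform on $\{1,\ldots,r\}$ and $r$ is fixed. Let $P_E^\Phi$ be the minimum probability of misidentifying $j$. Let $P_E^*$ be the corresponding probability when $s_j$ is observed without compression in white Gaussian noise of variance $\tau(\kappa)/(1-\kappa)$.

**Theorem 4.1** *In the setting of Theorem 3.1, let $s_1,\ldots,s_r\in\mathcal S_N(R)$ vary with $N$ so that $\max_j\|s_j\|_\infty\to0$. Then $P_E^\Phi-P_E^*\to0$ in probability.*

**Proof:** It suffices to find, within any subsequence, a further subsequence along which the convergence is almost sure. We may thus assume that $J_\tau\langle s_i,s_j\rangle\to\Gamma_{ij}$. For $a\in\mathbb Q^r$, write $s(a)=\sum_ja_js_j$ and $|a|^2=a^T\Gamma a$. We may also assume that (16) holds almost surely for every $s(a)$ and every rational $b$. Fix such a sequence of matrices.

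Let $f$ be the density of $\Phi n$, and put $L_a=f(y-\Phi s(a))/f(y)$ with $y\sim f$. Since $\mathbb EL_a\le1$, these variables are tight. Let $(L_a^*)$ be any subsequential limit in law of the whole countable family. The square roots are uniformly integrable, so (16) gives

$$\mathbb E(L_a^*)^{1/2+ib}=\exp\left(-\left(\tfrac14+b^2\right)|a|^2/2\right)$$

for rational $b$, and by continuity for all $b$. Uniqueness of Fourier transforms shows that

$$\log L_a^*\sim\mathcal N(-|a|^2/2,|a|^2).\tag{19}$$

In particular, $\mathbb EL_a^*=1$. Hence $L_a$ is uniformly integrable along the subsequence, and the mass of $f(\cdot-\Phi s(a))$ on $\{f=0\}$ tends to zero.

Put $X_a=\sqrt{L_a^*}$. Translation invariance and (16) with $b=0$ give

$$\mathbb EX_aX_{a'}=e^{-|a-a'|^2/8}.$$

These are also the inner products of the variables $\exp(\langle a,W\rangle/2-|a|^2/4)$, where $W\sim\mathcal N(0,\Gamma)$. The closed linear spans of the two families are therefore isometric. Through this isometry we see that the limit

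$$Z_a=\lim_{\ell\to\infty}2\ell(X_{a/\ell}-1)$$

exists in $L^2$, is linear in $a$, and satisfies $\mathbb EX_aZ_a=\frac12|a|^2e^{-|a|^2/8}$. By (19), $Z_a\sim\mathcal N(0,|a|^2)$. So $(Z_a)$ has the law of $(\langle a,W\rangle)$.

Both $q_1=e^{|a|^2/8}X_a$ and $q_2=e^{Z_a/2-|a|^2/8}$ have mean one. The preceding formulas give

$$\mathbb E[q_1\log q_1]=|a|^2/8=\mathbb E[q_1\log q_2].$$

Their relative entropy is zero, so $q_1=q_2$ almost surely. That is, $L_a^*=\exp(Z_a-|a|^2/2)$.

This identifies every subsequential limit. By uniform integrability,

$$1-P_E^\Phi=\frac1r\int\max_jf(y-\Phi s_j)\,dy\to\frac1r\mathbb E\max_je^{W_j-\Gamma_{jj}/2}.$$

Since $1/J_\tau=\tau/(1-\kappa)$, this is also the limit of $1-P_E^*$. □

## 5 Related Work

The closest detection results are those of [1, 2], which assume Gaussian noise. Later work treats unknown or random signals [11–13] and the loss of Fisher information under random compression in Gaussian noise [14]. For non-Gaussian noise, the Cramér-Rao inequality and Zamir's Fisher information inequality [15] place the information about the amplitude of $s$ between $\|\Phi s\|_2^2/\sigma^2$ and $J(p)\|\Phi s\|_2^2$. These bounds meet only in the Gaussian case. The lower one is zero for Cauchy noise, and the upper one is infinite for uniform noise. To our knowledge, the exact limiting ROC had not been determined.

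Our analysis builds on the theory of random linear estimation. The variational formula and the *decoupling principle* originate with Tanaka [16] and Guo and Verdú [3]. That principle says that an individual coordinate is effectively seen through a scalar Gaussian channel. Step 2 of the proof of Theorem 3.1 is a version of it, obtained by the usual cavity argument. The new content of the theorem is that the signal may occupy any number of coordinates.

Reeves and Pfister [4] used concavity in the number of measurements, and approximate Gaussianity of the next measurement given the previous ones, to prove the replica formula under moment and single-crossing assumptions. Lemma 2.4 reverses this logic, which lets us handle exact measurements and infinite variance. Related central limit theorems for projections appear in [17, 18].

Hellinger transforms and limits of likelihood ratios are classical tools [10]. So are the link between positive definite functions and exchangeability [19], and the passage from two-coordinate marginals to empirical laws [20]. We have not seen them combined as in (11)–(14), where the stationarity equation (5) supplies the second moment needed to reach general signals.

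## 6 Conclusion

For detection of a known signal, a random projection acts like additional white Gaussian noise with the variance (2). The familiar loss of $M/N$ is the special case of Gaussian noise, and it is also the limit for finite-variance noise as $M/N\to0$. The same parameter determines the classification error for signals with spread energy.

Our results are asymptotic and, unlike the Gaussian bound of [1], come with no rate of convergence. At the countably many irregular ratios, monotonicity in $M$ only places the ROC between those of neighboring regular ratios. For proportional $M$, we have not treated asymmetric noise together with signals whose sample sum grows, and we do not claim that (9) holds there. It also remains to handle dependent noise and to determine when the optimal ROC can be attained in polynomial time.
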